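# Minimax Estimation via Thresholded Regression Adjustment in Covariate-Adaptive Randomizations with Imperfect or Rare Compliance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how precisely the local average treatment effect can be estimated under covariate-adaptive randomization when the share of compliers may vanish but the first stage remains strong. We derive the exact local minimax bound for the probabilities of overshooting and undershooting, and show that it is attained by soft-thresholding the residuals of a regression adjustment. The bound never exceeds the semiparametric bound attained by Jiang, Linton, Tang, and Zhang (2026). It is strictly smaller when part of the population has zero or sufficiently low take-up, and it can be smaller by a power of the sample size. We also construct data-driven adjustments that attain it and consistent estimators of their precision.

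## 1 Introduction

Many field experiments randomize an offer of treatment within strata, a design known as covariate-adaptive randomization (CAR). Often only a minority accepts the offer, and in some groups almost nobody does. Estimates of the local average treatment effect (LATE) are then noisy, because every unit adds outcome noise while only compliers add signal.

Jiang, Linton, Tang, and Zhang (2026, henceforth JLTZ) reduce this noise by regression adjustment. Their main result, Theorem 3.1, concerns a fixed data generating process. It shows that a doubly robust estimator is asymptotically normal and that its variance can be estimated consistently. With correct working models, this variance equals a number $\underline\sigma^2$ that they identify as the semiparametric efficiency bound (SEB).

Is $\underline\sigma^2$ still the limit of precision when take-up is low? If not, what replaces it? Can the new limit be reached without changing the estimand or assuming homogeneous effects?

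Our answers start from one observation. Assignment changes the data of compliers only. Hence the part of a regression residual that lies in $[-t,t]$ can be deleted at a bias proportional to $t$ times the complier share, and that share can be estimated. This leads to three results.

First, we extend JLTZ's theorem to estimators that soft-threshold their residuals at a level depending on the covariates (Theorem 3.1). The complier share $H$ may tend to zero, and the fitted adjustment need not converge. Zero thresholds give back JLTZ's limit law.

Second, we find the local minimax bound over all estimators, with its constant, and show that thresholded adjustments attain it (Theorems 4.1 and 4.2). Under one-sided noncompliance, the smallest error that is exceeded with asymptotic probability at most $\alpha$ in each direction is
$$
\frac1H\inf_{m,\ t\ge0}\Big\{\mathbb E[h(X)t(X)]+\frac{z}{\sqrt n}\big\|\operatorname{soft}\big(Y-\tau D-m(X),\,(1-D)t(X)\big)\big\|\Big\}.
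$$
Here $\tau$ is the LATE, $h$ is the conditional complier share, $z=\Phi^{-1}(1-\alpha)$, and $\|\cdot\|$ is an inverse-probability-weighted $L^2$ norm. The choice $t=0$ gives $z\underline\sigma/\sqrt n$. The infimum can be smaller in three ways.

1. At a fixed law, covariate values at which nobody or everybody is treated drop out of the bound. Thus $\underline\sigma^2$ can fail to be a lower bound even for regular estimators.
2. When take-up is of order $n^{-1/2}$, there can be a first-order gain with unbounded outcomes and no covariates at all.
3. When rare take-up is uneven, the rate can improve. In one example our estimator converges at the optimal rate $n^{-1/6}$, while the correctly specified doubly robust estimator is inconsistent.

Third, we learn the adjustment and the thresholds from the data and give primitive conditions for attaining the bound (Theorems 5.1–5.3).

We keep the number of strata fixed, and we do not cover weak instruments in the sense of a bounded first-stage $F$ statistic. Our exact constants refer to over- and undershooting, not to squared error.

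The paper draws on three literatures. The first studies adjustment and efficiency. Ansel, Hong, and Li (2018) and Bugni and Gao (2023) study the LATE under CAR, in the framework of Bugni, Canay, and Shaikh (2018). Frölich (2007) derives the i.i.d. counterpart of $\underline\sigma^2$. Under full compliance, Rafi (2023) attains the SEB with two moments, while Jiang, Li, Miao, and Zhang (2023) and Gu, Liu, and Ma (2025) allow many regressors. Kakehi (2026) improves LATE adjustments by predicting $Y-\tau D$ directly, as we also do. All these adjustments subtract functions of the covariates, and so cannot go below the usual bound.

The second literature exploits variation in compliance. Huntington-Klein (2020) and Coussens and Spiess (2021) weight by estimated compliance, which changes the estimand when effects are heterogeneous. Pashley, Keele, and Miratrix (2023) and Hazard and Löwe (2023) drop groups without an apparent first stage. They are the closest precedents for gain 1 above. Imbens and Rubin (1997), Balke and Pearl (1997), and Kitagawa (2015) study the nonnegativity of the complier distributions, and Cheng, Small, Tan, and Ten Have (2009) use this mixture structure in estimation. To our knowledge, the thresholded adjustment and the exact bound are new.

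The third literature supplies tools. The precision criterion is due to Huber (1968), and Rieder (1980) developed its local version. Matching a bias–variance trade-off with a hardest two-point problem follows Donoho (1994) and Armstrong and Kolesár (2018). Training on a vanishing fraction of the sample goes back to Bickel (1982).

**Notation.** Let $\operatorname{clip}(y,t)=\max\{-t,\min(y,t)\}$ and $\operatorname{soft}(y,t)=y-\operatorname{clip}(y,t)$. Both are 1-Lipschitz in each argument. The letter $C$ denotes constants that do not depend on $n$.

## 2 Setting and Precision Criterion

### 2.1 Setup

Unit $i$ has covariates $X_i\in\mathcal S\times\mathbb R^{d_x}$, whose first coordinate is the stratum $S_i$. It has binary potential treatments $D_i(a)$ and potential outcomes $Y_i(d)$, a notation that imposes the exclusion restriction. We observe the assignment $A_i$ and $O_i=(X_i,D_i,Y_i)$, where $D_i=D_i(A_i)$ and $Y_i=Y_i(D_i)$. Let $I_a(s)=\{i:A_i=a,S_i=s\}$, $n_a(s)=|I_a(s)|$, $n(s)=n_0(s)+n_1(s)$, and $p(s)=\mathbb P(S=s)$.

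Compliers are the units with $D(1)>D(0)$. Write $H$ for their share, $h(x)$ for their share given $X=x$, and $\tau$ for their mean of $Y(1)-Y(0)$. The model $\mathcal P$ consists of all laws with $D(1)\ge D(0)$, $H>0$, and $\mathbb EY(d)^2<\infty$ for $d=0,1$.

**Assumption 1.**

(i) The vectors $(X_i,D_i(0),D_i(1),Y_i(0),Y_i(1))$ are i.i.d. with law $P=P_n\in\mathcal P$.

(ii) Given $(S_i)_{i\le n}$, the assignments are independent of these vectors, and their conditional law does not depend on $P$.

(iii) The set $\mathcal S$ is fixed and finite. For some $c_0>0$ and known targets $\pi(s)\in[c_0,1-c_0]$, we have $p(s)\ge c_0$ and $n_1(s)/n(s)-\pi(s)=o_p(1)$.

(iv) $F_n:=nH^2/\mathbb ED(1)\to\infty$.

Parts (ii) and (iii) admit all the assignment rules in JLTZ. Part (iv) holds at every fixed law. Under one-sided noncompliance, meaning $D(0)=0$, it asks only that the expected number of compliers diverge.

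### 2.2 Bias and Variance of Thresholding

Let $P_a$ be the law of $(X,D(a),Y(D(a)))$, and let $P_{a,x}$ be its conditional law given $X=x$. Put $\pi_1=\pi(S)$, $\pi_0=1-\pi(S)$, and $\omega_x=P_{1,x}/\pi_1+P_{0,x}/\pi_0$. For a function $f$ of one observation, define
$$
\Delta f=P_1f-P_0f,\qquad \|f\|^2=\sum_aP_a(f^2/\pi_a)=\mathbb E\!\int\! f^2\,d\omega_X,\qquad N(f)=\min_{c(\cdot)}\|f-c(S)\|.
$$
Monotonicity and exclusion give
$$
\Delta f=\mathbb E\big[1\{D(1)>D(0)\}\{f(X,1,Y(1))-f(X,0,Y(0))\}\big].
$$
So $\Delta$ vanishes on functions of $X$, $\Delta D=H$, and $\Delta U=0$ for $U:=Y-\tau D$. Moreover, for any pair $t=(t_0,t_1)$ of nonnegative functions of $X$,
$$
|f|\le t_D(X)\quad\Longrightarrow\quad|\Delta f|\le b(t):=\mathbb E[h(X)\{t_0(X)+t_1(X)\}].\tag{2.1}
$$
This bias bound is itself an effect of assignment: $b(t)=\Delta\chi_t$ with $\chi_t=t_0D-t_1(1-D)$. The noise in estimating it is measured by $w(t):=\|\chi_t\|$.

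Fix $\alpha\in(0,1/2)$ and $z=\Phi^{-1}(1-\alpha)$. For $M\ge1$, define
$$
\mathcal R_M(m,t)=b(t)+\frac z{\sqrt n}\Big\{\|\operatorname{soft}(U-m,t_D)\|^2+M^2w(t)^2\Big\}^{1/2},\qquad R_{n,M}=\inf_{m,t}\mathcal R_M(m,t).\tag{2.2}
$$
The infimum is over measurable functions of $X$. A large $M$ rules out thresholds whose bias bound cannot be estimated accurately. Write $R_n=R_{n,1}$.

In this notation, JLTZ's bound is
$$
\underline\sigma^2=\mathbb Ev(X)/H^2,\qquad v(x)=\min_{m\in\mathbb R}\int(U-m)^2d\omega_x .
$$
Taking $t=0$ shows that $R_{n,M}/H\le z\underline\sigma/\sqrt n$ for all $n$ and $M$.

**Assumption 2.** For a known sequence $T=T_n>0$ and $Y^\circ:=\operatorname{clip}(Y,T)$, we have $|\tau|\le T$, $T=o(nR_n)$, and $\|Y-Y^\circ\|=o(\sqrt nR_n)$.

This is a Lindeberg-type condition. Theorem 4.2 verifies it with two moments for fixed laws and for take-up of order $n^{-1/2}$. Under one-sided noncompliance, the inequality $y^2\le2\operatorname{soft}(y,t_1)^2+2t_1^2$, applied on $\{D=1\}$, gives
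$$
(nR_n)^2\ge\tfrac12z^2\,nH\;\mathbb E\big[\operatorname{Var}(Y(1)\mid X,\text{complier})\mid\text{complier}\big].\tag{2.3}
$$
In that case Assumption 2 holds for bounded outcomes whenever the last factor is bounded away from zero.

### 2.3 Local Minimax Precision

Let $d_H$ be the Hellinger distance. A sequence $Q=Q_n\in\mathcal P$ is *local* if
$$
d_H(Q_a,P_a)=O(n^{-1/2})\ \text{ for }a=0,1,\qquad\text{and}\qquad\|Y-Y^\circ\|_Q=o(\sqrt nR_n).
$$
A subscript $Q$ marks a quantity computed under $Q$. Unmarked quantities are computed under $P_n$. The sequence $P_n$ is itself local.

An estimator $\tilde\tau$ *attains the radius* $r_n$ if, for every local sequence,
$$
\limsup_n\ \max\big\{Q(\tilde\tau-\tau_Q>r_n),\ Q(\tilde\tau-\tau_Q<-r_n)\big\}\le\alpha .
$$
A regular, asymptotically normal estimator attains $z$ times its standard error. The criterion therefore agrees with asymptotic variance in the classical case, and uniformity over local sequences excludes superefficiency.

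## 3 The Thresholded Estimator and its Asymptotic Properties

Let $k\to\infty$ with $k=o(n)$. For each $j=1,\dots,k$, set aside the first unused unit of $I_1(S_j)$ and the first unused unit of $I_0(S_j)$. The observations of these $k$ pairs form the training sample $\mathcal T$. Let $J_a(s)$ be what remains of $I_a(s)$. The probability that a cell runs out tends to zero, and the estimator may be defined arbitrarily on that event.

Let $\bar f_{a,s}$ be the mean of $f(O_i)$ over $J_a(s)$, and define
$$
\Delta_nf=\sum_s\frac{n(s)}n(\bar f_{1,s}-\bar f_{0,s}),\qquad\|f\|_n^2=\sum_{a,s}\frac{n(s)}n\frac{\overline{(f^2)}_{a,s}}{\pi_a(s)},\qquad N_n(f)=\min_{c(\cdot)}\|f-c(S)\|_n .
$$

Call $(m,t)$ *admissible* if $|m|\le2T$ and $0\le t_d\le4T$ for $d=0,1$. A *working model* is a triple $\eta=(\theta,m,t)$ in which $(m,t)$ is admissible and $\theta\in[-T,T]$ is a preliminary value for $\tau$. Its adjustment is
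$$
g_\eta=m(X)+\operatorname{clip}\big(Y^\circ-\theta D-m(X),\,t_D(X)\big).
$$
Given any working model $\hat\eta=(\hat\theta,\hat m,\hat t)$ computed from $\mathcal T$, our estimator is
$$
\hat\tau=\Delta_n(Y-g_{\hat\eta})\big/\Delta_nD .\tag{3.1}
$$
Its precision is governed by
$$
\sigma(\eta)=N(U-g_\eta),\qquad\rho_M(\eta)=b(t)+\frac z{\sqrt n}\{\sigma(\eta)^2+M^2w(t)^2\}^{1/2}.
$$

**Theorem 3.1.** *Let Assumptions 1 and 2 hold, and let $M=M_n\to\infty$ with $MT=o(nR_n)$. Write $b,w,\sigma,\rho$ for $b(\hat t),w(\hat t),\sigma(\hat\eta),\rho_M(\hat\eta)$. The following hold under every local sequence $Q$.*

*(i) There is a $\mathcal T$-measurable $\beta$ with $|\beta|\le b$ such that the conditional law of $H(\hat\tau-\tau_Q)/\rho$ given $\mathcal T$ is within Lévy distance $o_p(1)$ of*
$$\mathcal N\big(\beta/\rho,\ \sigma^2/(n\rho^2)\big).$$

*(ii) Define*
$$
\hat\sigma=N_n(Y-\hat\tau D-g_{\hat\eta}),\qquad\hat\rho=\Delta_n\chi_{\hat t}+\frac z{\sqrt n}\{\hat\sigma^2+M^2\|\chi_{\hat t}\|_n^2\}^{1/2}.
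$$
*Then $\Delta_nD/H\to_p1$, $\hat\sigma-\sigma=o_p(\sqrt n\rho)$, and $\hat\rho/\rho\to_p1$. For each $\varepsilon>0$ and either sign,*
$$\limsup_nQ\big(\pm(\hat\tau-\tau_Q)>(1+\varepsilon)\hat\rho/\Delta_nD\big)\le\alpha .$$

*(iii) If $\rho/R_{n,M_n}\to1$ in $P_n$-probability, then $\hat\tau$ attains $(1+\varepsilon)R_{n,M_n}/H$ for every $\varepsilon>0$.*

We add three comments. First, suppose $P$ is fixed and $\hat t=0$. Then $\sqrt nH(\hat\tau-\tau)/\sigma\rightsquigarrow\mathcal N(0,1)$. Suppose also that $\hat m$ converges in $L^2$ to
$$
\sum_a\pi_{1-a}\{\overline\mu^Y(a,S,X)-\tau\overline\mu^D(a,S,X)\},
$$
where $\overline\mu^Y$ and $\overline\mu^D$ are JLTZ's working models. Then $\sigma^2/H^2$ converges to the variance in their Theorem 3.1.

Second, parts (i) and (ii) require neither accuracy nor convergence of $\hat\eta$. A poor choice of thresholds widens the reported radius but does not invalidate it.

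Third, when $z=1$ the normal law in (i) has second moment at most one. So $\rho/H$ then also bounds the asymptotic root mean squared error, and any gain over $\underline\sigma/\sqrt n$ is a gain in that sense too.

## 4 Local Minimax Efficiency Bound

For the lower bound, we require that compliers' outcomes are not concentrated where those of comparable units are rare.

**Assumption 3.** There is $L<\infty$ such that, for $d=0,1$, all $n$, and almost all $x$ with $h(x)>0$,
$$\mathbb P(Y(d)\in\cdot\mid X=x,\ \text{complier})\le L\,\mathbb P(Y(d)\in\cdot\mid X=x,\ D(d)=d).$$

For example, this holds for binary outcomes when the success probabilities on the right are bounded away from zero and one.

**Theorem 4.1.** *Let Assumptions 1–3 hold.*

*(i) For each fixed $M\ge1$ and $\varepsilon\in(0,1)$, there are local sequences $Q^+$ and $Q^-$ such that, with $r_n=(1-\varepsilon)R_{n,M}/H$, every estimator satisfies*
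$$
\liminf_n\ \max\big\{Q^-(\tilde\tau-\tau_{Q^-}>r_n),\ Q^+(\tilde\tau-\tau_{Q^+}<-r_n)\big\}\ge\Phi\big(-(1-\varepsilon/2)z\big)>\alpha .
$$

*(ii) For any positive sequence $r_n$, the radius $(1+\varepsilon)r_n$ is attainable for every $\varepsilon>0$ if and only if*
$$\liminf_nHr_n/R_{n,M}\ge1\qquad\text{for every }M\ge1.$$
*In that case it is attained by an estimator of the form (3.1).*

Thus no estimator improves on the best thresholded adjustment. The working model and the sequence $M_n$ used in (ii) depend on $P_n$, and Section 5 gives feasible choices. In the leading cases, the choice of $M$ does not matter to first order.

To describe these cases, let $B_d$ be the set of $x$ at which $D(0)=D(1)=d$ almost surely. We say that $P_n$ has *weak take-up* if the following hold:

- $D(0)=0$ and $h(x)=\ell(x)/\sqrt n$ for a fixed bounded function $\ell$.
- The law of $X$, and the outcome laws given $X$ and compliance type, do not depend on $n$. The conditional second moments are integrable in $X$.
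- With $Y^\ast$ drawn given $X$ from the never-takers' outcome law, $\ell(X)\operatorname{Var}(Y^\ast\mid X)>0$ with positive probability.

**Theorem 4.2.** *Let Assumption 1 hold.*

*(i) Suppose Assumption 2 holds and $\mathbb P(D(1)=1\mid X)\le Ch(X)$, as under one-sided noncompliance. If $M_n\ge1$ and $M_n^2T=o(nR_n)$, then $R_{n,M_n}/R_n^\dagger\to1$, where*
$$
R_n^\dagger=\inf_{m,\ t_0\ge0}\Big\{\mathbb E[h\,t_0]+\frac z{\sqrt n}\|\operatorname{soft}(U-m,(1-D)t_0)\|\Big\}.
$$

*(ii) Suppose $P$ is fixed and*
$$\sigma_*^2:=\mathbb E[v(X)1\{X\notin B_0\cup B_1\}]/H^2>0 .$$
*Then Assumption 2 holds for any $T\to\infty$ with $T=o(\sqrt n)$, and $\sqrt nR_{n,M_n}/H\to z\sigma_*$ whenever $M_n\to\infty$. No estimator attains $(1-\varepsilon)z\sigma_*/\sqrt n$ for any $\varepsilon\in(0,1)$, whether or not Assumption 3 holds.*

*(iii) Under weak take-up, Assumption 2 holds for the same $T$. For $1\le M_n=o(n^{1/4})$,*
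$$
\sqrt nR_{n,M_n}\to R_\infty:=\inf_{m,\ t_0\ge0}\Big\{\mathbb E[\ell\,t_0]+z\Big(\mathbb E\frac{\operatorname{soft}(Y^\ast-m,t_0)^2}{\pi_0\pi_1}\Big)^{1/2}\Big\}>0 .
$$

Part (i) and Theorem 4.1 give the formula in the introduction. Part (ii) implies
$$
\underline\sigma^2-\sigma_*^2=\frac1{H^2}\,\mathbb E\Big[\frac{\operatorname{Var}(Y(D(0))\mid X)}{\pi_0\pi_1}1\{X\in B_0\cup B_1\}\Big].
$$
The tangent set behind JLTZ's Theorem 4.1 lets the conditional scores of the two arms differ at every $x$. On $B_0\cup B_1$, the exclusion restriction forces them to agree. Their bound is correct when this set is null, but it is too large whenever the last display is positive.

In part (iii), let $e=Y^\ast-\mathbb E(Y^\ast\mid X)$ and $V=\mathbb E[e^2/(\pi_0\pi_1)]$. The best value without thresholds is $z\sqrt V$. Differentiating at $t_0=0$ shows that $R_\infty<z\sqrt V$ whenever, with positive probability,
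$$\ell(X)<z\,\mathbb E(|e|\mid X)\big/(\pi_0\pi_1\sqrt V).$$
For homoskedastic normal errors, $\pi=1/2$, and $z=1.96$, this says that some group has take-up below about $3.1/\sqrt n$.

## 5 Data-Driven Adjustments

### 5.1 Optimal Adjustment in a Working Class

Let $\mathcal H_n$ be a class of admissible pairs $(m,t)$ that is covered by $e^{K_n}$ sup-norm balls of radius $T/n$, where $K_n\ge\log n$. Let $\Delta_k$ and $\|\cdot\|_k$ be $\Delta$ and $\|\cdot\|$ with $P_a$ replaced by the empirical law of the $k$ training units in arm $a$. Put
$$\phi_\eta=\operatorname{soft}(Y^\circ-\theta D-m,t_D).$$
Take $\hat\eta$ to be a measurable minimizer, up to an error $T/n$, over $[-T,T]\times\mathcal H_n$ of
$$
\Delta_k\chi_t+\frac z{\sqrt n}\big\{\|\phi_\eta\|_k^2+M_n^2\|\chi_t\|_k^2\big\}^{1/2}+\frac kn\big|\Delta_k(Y-\theta D-g_\eta)\big| .\tag{5.1}
$$
The first two terms estimate (2.2). The last keeps $\theta$ close enough to $\tau$.

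**Assumption 4.** $K_nn/k=o(M_n^2)$ and $M_n^2\{T/(nR_n)+F_n^{-1/2}\}\to0$.

**Theorem 5.1.** *Under Assumptions 1, 2, and 4, Theorem 3.1 applies to $\hat\eta$. Moreover, under every local sequence,*
$$\rho\le(1+o_p(1))\inf_{(m,t)\in\mathcal H_n}\mathcal R_{M_n}(m,t).$$

The class may be misspecified. In particular, the estimator is asymptotically at least as precise as any ordinary adjustment $(m,0)\in\mathcal H_n$ whose stratum intercepts are chosen optimally.

### 5.2 Discrete Covariates

**Theorem 5.2.** *Let Assumption 1 hold with $D(0)=0$, $|Y(d)|\le1$, and $X$ in a fixed finite set. Suppose the last factor in (2.3) is bounded away from zero and $nH/\log^4n\to\infty$. Use (5.1) with all admissible pairs, $T=2$, $M_n=\log n$, and $k=\lceil n/\sqrt{\log n}\rceil$. Then $\hat\tau$ attains $(1+\varepsilon)R_n^\dagger/H$ for every $\varepsilon>0$.*

Under Assumption 3, one estimator is therefore locally minimax for every pattern of take-up, from a constant share down to a polylogarithmic number of compliers.

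### 5.3 Nonparametric Adjustments

Fix $d_x$. Partition $\mathbb R^{d_x}$ into the dyadic cubes of side $2^{-j}$ in $[-j,j)^{d_x}$ and one remaining cell. Let $j=j_n\to\infty$ slowly enough that there are $O(n^{1/6})$ cells. Let $\mathcal H_n$ consist of all admissible pairs that are constant on each cell within each stratum. Set $T=\log n$, $M_n^2=n^{1/5}$, and $k=\lceil n/\log n\rceil$.

**Theorem 5.3.** *Let Assumption 1 hold, and use (5.1) with these choices.*

*(i) Suppose $P$ is fixed and $\sigma_*>0$. Then $\sqrt n\rho/H\le z\underline\sigma+o_p(1)$. If $B_0$ and $B_1$ agree with open sets up to null sets, then under every local sequence*
$$\sqrt n(\hat\tau-\tau_Q)\rightsquigarrow\mathcal N(0,\sigma_*^2)\qquad\text{and}\qquad\hat\sigma/\Delta_nD\to_p\sigma_* .$$

*(ii) Under weak take-up, $\hat\tau$ attains $(1+\varepsilon)R_\infty/\mathbb E\ell(X)$ for every $\varepsilon>0$.*

Neither part needs smoothness or more than two moments. The researcher need not know $B_0$, $B_1$, or which of the two regimes applies.

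## 6 Two Examples

Both examples have one stratum, $\pi=1/2$, and $D(0)=0$. Outcomes are independent of compliance type, so Assumption 3 holds with $L=1$.

**Example 1 (a gain without covariates).** Let $H=\ell/\sqrt n$, and let $Y(0)$ have density $e^{-|y|}/2$. By symmetry and convexity, $m=0$ is optimal. Hence
$$R_\infty=\min_{t\ge0}\{\ell t+z\sqrt8\,e^{-t/2}\}.$$
If $x:=\ell/(\sqrt2z)\le1$, the ratio of the minimax radius to the unthresholded radius is
$$x\{1+\log(1/x)\}.$$
For $z=1.96$, the ratio is $0.73$ at $\ell=1$ and $0.49$ at $\ell=1/2$.

**Example 2 (a faster rate).** Let $X$ be uniform on $[0,1]$ and $h(x)=\min\{1/2,\,1/(nx^2)\}$. Let the potential outcomes be fair random signs independent of $X$, and take $T=1$. Then $H\asymp n^{-1/2}$ and $\underline\sigma/\sqrt n\asymp1$, so the unthresholded estimator is inconsistent even with the correct adjustment.

Take $m=t_1=0$ and $t_0=1\{x>n^{-1/3}\}$. This gives $R_{n,M}=O(n^{-2/3})$ for $M^2\le n^{1/3}$. Conversely, consider any $(m,t)$ on the interval $[n^{-1/3},2n^{-1/3}]$. If $t_0\ge1/2$ on half of it, then $b(t)\ge n^{-2/3}/16$. Otherwise $\|\operatorname{soft}(U-m,t_D)\|^2\ge n^{-1/3}/8$.

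The minimax radius is therefore of order $n^{-1/6}$. Theorem 5.1 delivers this rate with $m=t_1=0$, the thresholds $t_0=1\{x>j/n\}$ for $j\le n$, and $M_n$ and $k$ as in Section 5.3.

## Appendix A Proof of Theorem 3.1

Throughout the appendices, $U^\circ=Y^\circ-\tau D$, so $|U^\circ|\le2T$. The lemmas we use are in Appendix F. Write $g=g_{\hat\eta}$, so $|g|\le6T$. By Lemma F.1(a), $\rho\ge R_n$.

**Step 1: linearization.** Lemmas F.1(b) and F.2(a) give
$$\Delta_nD=H_Q+O_p(H/\sqrt{F_n})=H(1+o_p(1)).$$
Let $\xi=Y-\tau_QD-g$, so that $\hat\tau-\tau_Q=\Delta_n\xi/\Delta_nD$. By (2.1) under $Q$ and Lemma F.1(b),
$$|\Delta_Q\xi|=|\Delta_Qg|\le b_Q=b+O(w/\sqrt n+T/n)=b+o(\rho).$$
The last step uses $w/\sqrt n\le\rho/(zM)$. Set $\beta=\operatorname{clip}(\Delta_Q\xi,b)$, so that $\beta=\Delta_Q\xi+o(\rho)$.

Let $f=U^\circ-g-c(S)$, where $c$ attains $N_Q(U^\circ-g)$. Then $|f|\le16T$ and $\|f\|_Q=\sigma+o(\sqrt n\rho)$. Also,
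$$
\|\xi-c-f\|_Q\le\|Y-Y^\circ\|_Q+|\tau_Q-\tau|\,\|D\|_Q=o(\sqrt nR_n)+O(\sqrt nR_n/\sqrt{F_n})=o(\sqrt n\rho).
$$
It follows that $\Delta_Qf=o(\sqrt n\rho)$. Both $\Delta_n$ and $\Delta_Q$ vanish on functions of $S$, so Lemma F.2(a) yields
$$\Delta_n\xi=\beta+(\Delta_n-\Delta_Q)f+o_p(\rho).$$

**Step 2: normal approximation.** Put $e_a=Q_a(f\mid S)$ and
$$
f_a=\frac{(2a-1)(f-e_a)}{n\rho\,\pi_a}\quad(a=0,1),\qquad f_2=\frac{e_1-e_0-\Delta_Qf}{n\rho}.
$$
These functions are bounded by $CT/(nR_n)=o(1)$. By (F.1), the variance in Lemma F.3 is
$$
I=\frac{N_Q(f)^2-(\Delta_Qf)^2}{n\rho^2}=\frac{\sigma^2}{n\rho^2}+o(1)\le z^{-2}+o(1).
$$
The sum of $f_a$ over each $J_a(s)$ is $O_p(1)$, and $n(s)\pi_a(s)/|J_a(s)|\to_p1$. Hence $(\Delta_n-\Delta_Q)f/\rho$ equals the sum in Lemma F.3 up to $o_p(1)$. This proves (i).

**Step 3: estimated precision.** By (i), $\hat\tau-\tau=O_p(\rho/H)$. Lemma F.2(a) then gives
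$$\|Y-\hat\tau D-U^\circ\|_n=o_p(\sqrt n\rho)+O_p(\sqrt n\rho/\sqrt{F_n})=o_p(\sqrt n\rho).$$
Since $N_n$ is a seminorm bounded by $\|\cdot\|_n$, Lemmas F.2(b) and F.1(b) give
$$\hat\sigma=N_n(U^\circ-g)+o_p(\sqrt n\rho)=\sigma+o_p(\sqrt n\rho).$$
Lemmas F.1 and F.2 also give
$$
\Delta_n\chi_{\hat t}-b=O_p(w/\sqrt n+T/n)=o_p(\rho),\qquad M(\|\chi_{\hat t}\|_n-w)=o_p(Mw)+O_p(MT/\sqrt n)=o_p(\sqrt n\rho).
$$
Thus $\hat\rho/\rho\to_p1$.

Because $|\beta|+z\sigma/\sqrt n\le\rho$, the normal law in (i) puts mass at most $\alpha$ on each of $(1,\infty)$ and $(-\infty,-1)$. The tail bound in (ii) follows, both as stated and with $\rho/H$ in place of $\hat\rho/\Delta_nD$.

**Step 4: attainment.** By Lemma F.2(c), the convergence $\rho/R_{n,M_n}\to_p1$ carries over from $P_n$ to $Q$. Part (iii) now follows from Step 3. ∎

## Appendix B Proof of Theorem 4.1

Fix $M$ and put $\vartheta=1-\varepsilon/2$. Constants may depend on $M$ and $L$. Let $q_d(x)=\omega_x(D=d)$, so that
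$$w(t)^2=\mathbb E[q_1t_0^2+q_0t_1^2].$$
Let $\nu_{d,x}$ be the restriction of $P_{d,x}-P_{1-d,x}$ to $\{D=d\}$. It equals $h(x)$ times the compliers' conditional law of $Y(d)$, and so is nonnegative. In particular,
$$P_{d,x}\le\omega_x\le CP_{d,x}\quad\text{on }\{D=d\}.\tag{B.1}$$

**Step 1: first-order conditions.** Let $\bar\kappa=(TnR_n)^{-1/2}$. By Assumption 2,
$$\bar\kappa T\to0,\qquad1/(n\bar\kappa)=o(R_n).$$
For admissible $(m,t)$, put $\phi=\operatorname{soft}(U^\circ-m,t_D)$ and $W=\|\phi\|^2+M^2w(t)^2$. We minimize
$$b(t)+\frac{\kappa W}2+\frac{z^2}{2n\kappa}$$
over admissible $(m,t)$ and $\kappa\in(0,\bar\kappa]$.

A minimizer exists. For fixed $\kappa$, the problem separates over $x$ into minimizing
$$
h(x)(t_0+t_1)+\frac\kappa2\Big\{\int(|U^\circ-m|-t_D)_+^2\,d\omega_x+M^2(q_1t_0^2+q_0t_1^2)\Big\}\tag{B.2}
$$
over a compact set. This function is measurable in $x$ and continuous in $(m,t)$, so it has a measurable minimizer by the measurable maximum theorem. The minimum of $b(t)+\kappa W/2$ is Lipschitz in $\kappa$, and $z^2/(2n\kappa)$ diverges at zero. Hence an optimal $\kappa$ exists as well.

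Fix a minimizer $(\kappa,m,t)$. Optimality in $\kappa$ gives $\kappa=\min\{\bar\kappa,z/\sqrt{nW}\}$. Together with Lemma F.1(a), this yields
$$
n\kappa^2W\le z^2,\qquad b(t)+\kappa W\ge b(t)+z\sqrt{W/n}-\frac{z^2}{n\bar\kappa}\ge R_{n,M}-o(R_n).\tag{B.3}
$$

By the projection argument in Lemma F.1(a), $(m(x),t(x))$ also minimizes (B.2) over $\mathbb R\times[0,\infty)^2$. Define
$$G_d=\kappa\int_{D=d}|\phi|\,d\omega_x,\qquad\lambda_d=\kappa M^2q_{1-d}t_d .$$
Differentiating (B.2) gives $\int\phi\,d\omega_x=0$ and $G_d\le h+\lambda_d$, with equality if $t_d>0$. Since $\lambda_d=0$ when $t_d=0$, we obtain
$$
\int\phi\,d\omega_x=0,\qquad0\le G_d-\lambda_d\le h,\qquad G_dt_d=(h+\lambda_d)t_d.\tag{B.4}
$$

**Step 2: two laws in the model.** Tilting $P_a$ along $\phi$ could make a complier measure negative. We therefore first move complier mass to where the tilt needs it. On $\{D=d\}$, define the signed measure
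$$
\zeta_{d,x}=\kappa(|\phi|+M^2t_{1-d})\,\omega_x-(G_d-\lambda_d)\,\nu_{d,x}/h(x).
$$
The last term is read as zero if $h(x)=0$. For either $d$, the total mass of $\zeta_{d,x}$ is $\lambda_0+\lambda_1$. Put
$$
\tilde Q^\pm_{a,x}=P_{a,x}+\zeta_{a,x}\pm(2a-1)\frac{\vartheta\kappa\phi}{\pi_a}P_{a,x},
$$
and integrate over the law of $X$ to obtain $\tilde Q_a^\pm$.

By (B.1) and Assumption 3,
$$|d\zeta_{d,x}/dP_{d,x}|\le C\,1\{D=d\}\,(\kappa|\phi|+\kappa t_{1-d}+G_d/q_d).$$
We have $|\phi|\le4T$ and $G_d/q_d\le4\kappa T$. The Cauchy–Schwarz inequality gives $G_d^2/q_d\le\kappa^2\int\phi^2d\omega_x$. Therefore
$$
\sup\Big|\frac{d\tilde Q_a^\pm}{dP_a}-1\Big|\le C\bar\kappa T\to0,\qquad P_a\Big(\frac{d\tilde Q_a^\pm}{dP_a}-1\Big)^2\le C\kappa^2W=O(1/n).\tag{B.5}
$$
So these measures are positive for large $n$. By the first identity in (B.4), $\tilde Q^\pm_{1,x}$ and $\tilde Q^\pm_{0,x}$ have the same mass at each $x$. Dividing by the common total mass $c_\pm=1+O(n^{-1/2})$ gives probability laws $Q_1^\pm,Q_0^\pm$ with a common marginal for $X$.

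On $\{D=d\}$, we have
$$
\tilde Q^\pm_{d,x}-\tilde Q^\pm_{1-d,x}=\Big(1-\frac{G_d-\lambda_d}h\Big)\nu_{d,x}+\kappa\big\{|\phi|\pm(2d-1)\vartheta\phi+M^2t_{1-d}\big\}\omega_x\ \ge0,
$$
by (B.4). The pair $(Q_1^\pm,Q_0^\pm)$ thus comes from a law $Q^\pm$ without defiers, by the following construction (compare Kitagawa, 2015).

Always-takers receive the part of $Q_0^\pm$ on $\{D=1\}$. Never-takers receive the part of $Q_1^\pm$ on $\{D=0\}$. Compliers receive the two differences above, divided by $c_\pm$. These have equal mass at each $x$ and are coupled independently given $X$. Potential outcomes that are never observed are set to zero.

By (B.5), $H_{Q^\pm}=H+O(H/\sqrt{F_n})>0$ for large $n$, and both sequences are local.

**Step 3: separation.** We have $\phi\cdot(U^\circ-m)=\phi^2+t_D|\phi|$. Hence (B.4) gives
$$
\kappa\,\mathbb E\!\int\!\phi U^\circ d\omega_X=\kappa\|\phi\|^2+\mathbb E\sum_dG_dt_d=b(t)+\kappa W .
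$$
Replacing $U^\circ$ by $U$ changes the left side by at most
$$\kappa\|\phi\|\,\|Y-Y^\circ\|\le z\|Y-Y^\circ\|/\sqrt n=o(R_n).$$
By Lemma F.1(b),
$$(\tilde Q_1^\pm-\tilde Q_0^\pm)U=c_\pm H_{Q^\pm}(\tau_{Q^\pm}-\tau)=H(\tau_{Q^\pm}-\tau)+o(R_n).$$
The two left-hand sides differ by $2\vartheta\kappa\,\mathbb E\int\phi U\,d\omega_X$. With (B.3), this gives, for large $n$,
$$
\tau_{Q^+}-\tau_{Q^-}\ge\{2\vartheta R_{n,M}-o(R_n)\}/H>2r_n .\tag{B.6}
$$

**Step 4: likelihood ratio.** Put $\psi_a=dQ_a^+/dQ_a^--1$. The assignment rule cancels, so the likelihood ratio of the sample is $\prod_i\{1+\psi_{A_i}(O_i)\}$. By (B.5), uniformly in the observation,
$$
\tilde\psi_a:=\frac{d\tilde Q_a^+}{d\tilde Q_a^-}-1=(1+o(1))\frac{2(2a-1)\vartheta\kappa\phi}{\pi_a}.
$$
Under the probability measure on pairs $(a,O)$ with components $\pi_aQ_a^-$, the mean of $\tilde\psi$ is $c_+/c_--1$. Moreover,
$$\psi_a=(c_-/c_+)\{\tilde\psi_a-(c_+/c_--1)\}.$$
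Centering lowers a second moment, so
$$
I_n:=n\sum_aQ_a^-(\pi_a\psi_a^2)\le(4+o(1))\,\vartheta^2n\kappa^2\|\phi\|^2\le4\vartheta^2z^2+o(1).
$$

The conditional mean $\bar\psi(S)=Q_a^-(\psi_a\mid S)=p_{Q^+}(S)/p_{Q^-}(S)-1$ does not depend on $a$, and $\sup|\psi_a|\to0$. We may therefore apply Lemma F.3 with $k=0$, $f_a=\psi_a-\bar\psi$, and $f_2=\bar\psi$. Chebyshev's inequality, given the strata and assignments, also shows that $\sum_i\psi_{A_i}(O_i)^2=I_n+o_p(1)$.

Along any subsequence with $I_n\to I$, the log likelihood ratio thus converges to $\mathcal N(-I/2,I)$ under $Q^-$. The two error probabilities of any test sum to at least the $Q^-$-mean of the minimum of one and the likelihood ratio. This mean tends to $2\Phi(-\sqrt I/2)\ge2\Phi(-\vartheta z)$.

Apply this to the test that compares $\tilde\tau$ with the midpoint of $\tau_{Q^-}$ and $\tau_{Q^+}$. Together with (B.6), this proves (i).

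**Step 5: part (ii).** Suppose the condition fails for some $M$. Then, for small $\varepsilon$, $(1+\varepsilon)r_n\le(1-\varepsilon)R_{n,M}/H$ along a subsequence, and (i) rules out attainment.

Suppose it holds for every $M$. A diagonal argument gives $M_n\to\infty$ with $M_nT=o(nR_n)$ and $\liminf Hr_n/R_{n,M_n}\ge1$. By Lemma F.1(a), there are nonrandom working models with $\rho/R_{n,M_n}\to1$. Theorem 3.1(iii) completes the proof. ∎

## Appendix C Proof of Theorem 4.2

**Part (i).** As in Lemma F.1(a), we may replace $U$ by $U^\circ$ and restrict both infima to admissible pairs, at a cost $o(R_n)$. The hypothesis gives $q_1\le Ch$.

If $t_1=0$, then $w(t)^2\le CTb(t)$. Hence
$$M_nw(t)/\sqrt n\le C\{b(t)M_n^2T/n\}^{1/2}=o(b(t)+R_n).$$
This shows that $R_{n,M_n}\le(1+o(1))R_n^\dagger+o(R_n)$.

Conversely, take any admissible pair and set $t_1$ to zero. Since $y^2-\operatorname{soft}(y,t_1)^2\le2|y|t_1$, the squared residual norm rises by at most $8T\,\mathbb E[q_1t_1]\le CTb(t)$. The criterion therefore rises by at most $C\{Tb(t)/n\}^{1/2}=o(b(t)+R_n)$. So $R_n^\dagger\le(1+o(1))R_{n,M_n}$.

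**Part (ii).** Let $V_M$ be the infimum of the expression in braces in (2.2). Note that $B_d=\{q_{1-d}=0\}$. For $x\notin B_0\cup B_1$, the triangle inequality gives
$$
\sqrt{v(x)}\le\Big\{\int\operatorname{soft}(U-m,t_D)^2d\omega_x+M^2(q_1t_0^2+q_0t_1^2)\Big\}^{1/2}\Big(1+\frac C{M\sqrt{\min(q_0,q_1)}}\Big).
$$
So $V_1>0$, and monotone convergence gives $\liminf_{M\to\infty}V_M\ge H^2\sigma_*^2$.

In the other direction, let $m(x)$ attain $v(x)$ and take $t_d=K1_{B_d}$. Then $b(t)=w(t)=0$, and the squared residual norm tends to $H^2\sigma_*^2$ as $K\to\infty$. Hence
$$
z\sqrt{V_M}\le\sqrt nR_{n,M}\le zH\sigma_*,\qquad V_M\uparrow H^2\sigma_*^2 .\tag{C.1}
$$
This gives Assumption 2 and the stated limit.

For the lower bound, repeat Steps 1–4 of Appendix B with the term $b(t)$ deleted from the objective. The first-order conditions become $G_d=\lambda_d$. The last term of $\zeta_{d,x}$, which was the only place where Assumption 3 entered, then vanishes. In place of (B.6), we obtain
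$$H(\tau_{Q^+}-\tau_{Q^-})\ge2\vartheta z\sqrt{V_M/n}-o(n^{-1/2}).$$
By (C.1), a large fixed $M$ gives the claim.

**Part (iii).** On $\{D=0\}$, the measure $\omega_x$ is at least $(1-h(x))/(\pi_0\pi_1)$ times the never-takers' law. Hence $\sqrt nR_{n,M}\ge(1-o(1))R_\infty$, uniformly in $M$.

For fixed bounded $(m,t_0)$ and $t_1=0$, we have $M_n^2w(t)^2=O(M_n^2/\sqrt n)\to0$. The compliers contribute $O(n^{-1/2})$ to the squared residual norm. So $\sqrt n\,\mathcal R_{M_n}(m,t)$ converges to the objective defining $R_\infty$. Bounded pairs suffice for that infimum, as one sees by replacing $(m,t_0)$ with $(0,0)$ on $\{|m|+t_0>K\}$ and letting $K\to\infty$. This proves the limit.

Suppose $R_\infty=0$. Along a minimizing sequence, both $t_0$ and $\mathbb E[\operatorname{soft}(Y^\ast-m,t_0)^2\mid X]$ would tend to zero in probability on $\{\ell>0\}$. That forces $\operatorname{Var}(Y^\ast\mid X)=0$ there, a contradiction.

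Finally, $\tau$ does not depend on $n$, and $Y^2$ is uniformly integrable in both arms. So Assumption 2 holds. ∎

## Appendix D Proof of Theorem 5.1

Write $K=K_n$, $M=M_n$, and $\delta=(Kn/k)^{1/2}/M$. Assumption 4 implies $\delta\to0$, $M\to\infty$, and $MT=o(nR_n)$, so Theorem 3.1 applies. By Lemma F.2(c), it is enough to work under $P_n$. Let $\bar R=\inf_{\mathcal H_n}\mathcal R_M$, so $\bar R\ge R_n$.

**Step 1: uniform approximation.** The functions $\phi_\eta$ and $\chi_t$ are bounded by $4T$. They have a sup-norm net of radius $CT/n$ with at most $e^{CK}$ elements. Within each arm, the training observations are i.i.d.

Apply Bernstein's inequality and a union bound to $f$ and $f^2/\pi_a$ for $f$ in the net. With probability tending to one,
$$
|(\Delta_k-\Delta)f|\le C\Big(\|f\|\sqrt{\frac Kk}+\frac{TK}k\Big),\qquad\big|\|f\|_k-\|f\|\big|\le CT\sqrt{\frac Kk}.\tag{D.1}
$$
The second bound follows from $|\|f\|_k^2-\|f\|^2|\le C(T\|f\|\sqrt{K/k}+T^2K/k)$. Both bounds extend from the net to all $\phi_\eta$ and $\chi_t$, because the approximation error $CT/n$ is absorbed by the right-hand sides.

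Let $\Lambda_k(\eta)$ be the sum of the first two terms in (5.1), and let $\Lambda(\eta)$ be its population version. By (D.1),
$$
|\Lambda_k(\eta)-\Lambda(\eta)|\le C\delta\{\Lambda(\eta)+M^2T/n\}=o(\Lambda(\eta)+R_n)\quad\text{uniformly in }\eta.\tag{D.2}
$$

**Step 2: the value of the minimum.** We use the relations
$$
Y-\theta D-g_\eta=\phi_\eta+(Y-Y^\circ),\qquad|\Delta(Y-\theta D-g_\eta)-H(\tau-\theta)|\le b(t).\tag{D.3}
$$
Choose a nonrandom $\eta'=(\tau,m',t')$ in the class with $\Lambda(\eta')\le(1+o(1))\bar R$. By (D.3) and Chebyshev's inequality, the last term of (5.1) at $\eta'$ is at most
$$\frac kn\big\{b(t')+O_p(\sqrt{n/k}\,\bar R)\big\}=o_p(\bar R).$$
Comparing $\hat\eta$ with $\eta'$ and using (D.2), we find
$$
\Lambda(\hat\eta)\le(1+o_p(1))\bar R,\qquad|\Delta_k(Y-\hat\theta D-g_{\hat\eta})|=O_p(n\bar R/k).
$$

**Step 3: the preliminary value.** Combine the last bound with (D.1), (D.3), and Chebyshev's inequality for the fixed function $Y-Y^\circ$. This gives
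$$H|\hat\theta-\tau|=O_p(\bar R)\{n/k+\sqrt{Kn/k}\}=O_p(M^2\bar R).$$
Hence $\|(\hat\theta-\tau)D\|=O_p(M^2\sqrt n\bar R/\sqrt{F_n})=o_p(\sqrt n\bar R)$. Since
$$U-g_{\hat\eta}=\phi_{\hat\eta}+(\hat\theta-\tau)D+(Y-Y^\circ),$$
we get $\sigma(\hat\eta)\le\|\phi_{\hat\eta}\|+o_p(\sqrt n\bar R)$. Thus $\rho\le\Lambda(\hat\eta)+o_p(\bar R)$. ∎

## Appendix E Proofs of Theorems 5.2 and 5.3

**Theorem 5.2.** Here $K_n=O(\log n)$ and $F_n=nH$. By (2.3), $nR_n\ge\sqrt{nH}/C$. So Assumptions 2 and 4 hold. Theorem 5.1 and Lemma F.1(a) give $\rho/R_{n,M_n}\to_p1$. Theorems 3.1(iii) and 4.2(i) finish the proof. ∎

**Theorem 5.3.** In both regimes, Theorem 4.2 gives Assumption 2 and $nR_n\asymp\sqrt n$. Also $F_n\ge\sqrt n/C$ and $K_n=O(n^{1/6}\log n)$, so Assumption 4 holds.

The partitions are nested, and their step functions are dense in $L^2$ of the law of $X$. Every fixed pair of step functions with $t\ge0$ belongs to $\mathcal H_n$ for large $n$. The residual norm is Lipschitz in $(m,t)$ with respect to the $L^2$ distance.

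For (ii), approximate the bounded pairs in Appendix C, part (iii), by step functions. Theorem 5.1 and the inequality $\rho\ge R_{n,M_n}$ then give $\sqrt n\rho\to_pR_\infty$. Apply Theorem 3.1(iii), noting that $\sqrt nH=\mathbb E\ell(X)$.

For (i), approximate the minimizer in $v(x)$ by step functions and take $t=0$. Theorem 5.1 then gives the first claim.

Now suppose each $B_d$ is open up to a null set. It can then be approximated from inside, up to null sets, by finite unions $B_d'$ of cells. The thresholds $t_d=K1_{B_d'}$ have $b(t)=w(t)=0$. As in Appendix C, Theorem 5.1 now gives
$$\sqrt n\,b+z(\sigma^2+M_n^2w^2)^{1/2}=\sqrt n\rho\le zH\sigma_*+o_p(1).$$
In particular $w\to_p0$.

The proof of Lemma F.1(a) shows that $\sigma^2+M^2w^2\ge V_M$ for each fixed $M$. By (C.1), $\sigma\ge H\sigma_*-o_p(1)$. Therefore $\sigma\to_pH\sigma_*$ and $\sqrt n\,b\to_p0$. Theorem 3.1(i)–(ii) gives the result. ∎

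## Appendix F Technical Lemmas

Assumptions 1 and 2 hold throughout this appendix. With $e_a(s)=P_a(f\mid S=s)$, the minimum defining $N(f)$ is attained at $c=\pi_0e_1+\pi_1e_0$. Hence
$$
N(f)^2=\sum_sp(s)\Big[\sum_a\frac{\operatorname{Var}_{P_a}(f\mid S=s)}{\pi_a(s)}+\{e_1(s)-e_0(s)\}^2\Big].\tag{F.1}
$$

**Lemma F.1.**

*(a) Every working model satisfies $\rho_M(\eta)\ge R_{n,M}$. Uniformly in $M\ge1$, replacing $U$ by $U^\circ$ in (2.2), restricting to admissible pairs, or doing both changes the infimum by $o(R_n)$. Also, $\inf_\eta\rho_M(\eta)=R_{n,M}+o(R_n)$.*

*(b) For a local sequence $Q$,*
$$H_Q/H\to1,\qquad\|D\|_Q=O(H\sqrt{n/F_n}),\qquad\tau_Q-\tau=O(R_n/H).$$
*Uniformly over working models,*
$$
w_Q-w=O(T/\sqrt n),\qquad b_Q-b=O(w/\sqrt n+T/n),\qquad N_Q(U^\circ-g_\eta)=\sigma(\eta)+o(\sqrt nR_n).
$$

*Proof.* (a) Since $|g_\eta-m|\le t_D$, we have $|U-g_\eta-c|\ge|\operatorname{soft}(U-m-c,t_D)|$ for every $c(S)$. This gives the first claim.

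Replacing $U$ by $U^\circ$ changes $\mathcal R_M$ by at most $z\|Y-Y^\circ\|/\sqrt n=o(R_n)$. After this replacement, projecting $m$ onto $[-2T,2T]$ and capping $t_d$ at $4T$ increases no term, at any $x$. This gives the second claim.

For the last claim, take $\theta=\tau$, so that $U-g_\eta=\operatorname{soft}(U^\circ-m,t_D)+Y-Y^\circ$.

(b) Write $dQ_a-dP_a=(\sqrt{dQ_a}-\sqrt{dP_a})(\sqrt{dQ_a}+\sqrt{dP_a})$. The Cauchy–Schwarz and triangle inequalities give
$$
|\Delta_Qf-\Delta f|\le\frac C{\sqrt n}(\|f\|+\|f\|_Q),\qquad\big|\|f\|_Q-\|f\|\big|\le\frac C{\sqrt n}\sup|f| .\tag{F.2}
$$
Take $f=D$, and note that $\|D\|^2\asymp\mathbb ED(1)$ and $n\mathbb ED(1)\ge F_n\to\infty$. This gives the first two claims. Taking $f=\chi_t$ gives the claims on $w_Q$ and $b_Q$.

Under either law, the minimizing shift $c$ for $U^\circ-g_\eta$ is bounded by $8T$. So (F.2) gives
$$N_Q(U^\circ-g_\eta)=N(U^\circ-g_\eta)+O(T/\sqrt n)=\sigma(\eta)+o(\sqrt nR_n).$$

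Finally, choose $\eta$ with $\rho_1(\eta)\le2R_n$, and let $c$ attain $N(U^\circ-g_\eta)$. Then $f=U-g_\eta-c$ has norm $O(\sqrt nR_n)$ under both laws. Since $\Delta U=0$, (2.1) and (F.2) give
$$H_Q|\tau_Q-\tau|=|\Delta_QU-\Delta U|\le|\Delta_Qf-\Delta f|+b_Q+b=O(R_n).\qquad∎$$

The remaining lemmas use three facts about sampling under a local sequence $Q$. They rest on conditioning on the strata and assignments, as in Bugni, Canay, and Shaikh (2018).

First, $p_Q(s)-p(s)=O(n^{-1/2})$ and $p(s)\ge c_0$. The law of the strata and assignments under $Q$ is therefore contiguous to that under $P_n$. Hence $|J_a(s)|/\{np_Q(s)\pi_a(s)\}\to_p1$.

Second, given all strata and assignments, the observations are independent with laws $Q_{A_i}(\cdot\mid S_i)$. Let $\mathcal G$ be generated by $\mathcal T$ and all strata and assignments. The observations outside the training sample have the same independent laws given $\mathcal G$.

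Third, if a cell runs out, we complete the training sample with fresh draws. The conditional law of $\mathcal T$ then depends only on $S_1,\dots,S_k$. So the training pairs are i.i.d., have marginals $Q_1$ and $Q_0$, and are independent of $(S_i)_{i>k}$.

**Lemma F.2.** *Let $Q$ be local and let $f$ be a $\mathcal T$-measurable function of one observation.*

*(a) $(\Delta_n-\Delta_Q)f=O_p(\|f\|_Q/\sqrt n)$ and $\|f\|_n=O_p(\|f\|_Q)$.*

*(b) If $|f|\le CT$, then $\|f\|_n=(1+o_p(1))\|f\|_Q+O_p(T/\sqrt n)$. The same relation holds between $N_n(f)$ and $N_Q(f)$.*

*(c) The total variation distance between the laws of $\mathcal T$ under $Q$ and $P_n$ tends to zero.*

*Proof.* (a) Given $\mathcal G$, $\bar f_{a,s}$ has mean $Q_a(f\mid s)=O(\|f\|_Q)$ and variance at most $C\|f\|_Q^2/|J_a(s)|$. Also $n(s)/n-p_Q(s)=O_p(n^{-1/2})$. The claims follow from Chebyshev's and Markov's inequalities.

(b) A cell average of $f^2$ with conditional mean $\mu$ has conditional variance at most $CT^2\mu/|J_a(s)|$. Its square root is thus $\sqrt\mu+O_p(T/\sqrt n)$, which proves the first claim.

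For the second, shift $f$ by a function of $S$ so that $N_Q(f)=\|f\|_Q$. The empirical minimizing shift $\pi_0\bar f_{1,s}+\pi_1\bar f_{0,s}$ then has conditional mean zero and is $O_p(\|f\|_Q/\sqrt n)$. So $N_n(f)=\|f\|_n+O_p(\|f\|_Q/\sqrt n)$.

(c) Since $p(s)\ge c_0$, the conditional laws within each stratum are also at Hellinger distance $O(n^{-1/2})$. The squared Hellinger distance is then $O(1/n)$ for one training pair, and $O(k/n)=o(1)$ for $k$ independent pairs. ∎

**Lemma F.3.** *Let $Q$ be local. Let $f_0,f_1$ be $\mathcal T$-measurable functions of one observation with $Q_a(f_a\mid S)=0$. Let $f_2$ be a $\mathcal T$-measurable function of $S$ with $Qf_2=0$. Suppose all three are bounded by a nonrandom $o(1)$ sequence, and*
$$I:=n\sum_aQ_a(\pi_af_a^2)+nQf_2^2\le C .$$
*Then the conditional law given $\mathcal T$ of*
$$\sum_{a,s}\sum_{i\in J_a(s)}f_a(O_i)+\sum_{i\le n}f_2(S_i)$$
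*is within Lévy distance $o_p(1)$ of $\mathcal N(0,I)$. The same holds when $k=0$.*

*Proof.* Write $I=I'+I''$ for the two terms in its definition. Given $\mathcal G$, the first sum has independent, centered, uniformly small terms with total variance $I'+o_p(1)$. A Taylor expansion shows that its conditional characteristic function at $y$ is $e^{-y^2I'/2}+o_p(1)$.

The first $k$ terms of the second sum add up to
$$O_p(\sqrt k)\max_s|f_2(s)|=O_p(\sqrt{k/n})=o_p(1).$$
The remaining terms are $\mathcal G$-measurable and are i.i.d. given $\mathcal T$. Their sum has conditional characteristic function $e^{-y^2I''/2}+o(1)$.

Condition first on $\mathcal G$ and then on $\mathcal T$. The characteristic function of the total, given $\mathcal T$, is $e^{-y^2I/2}+o_p(1)$. Since $I$ is bounded, the continuity theorem applied along subsequences gives the claim. ∎

## References

Ansel, J., H. Hong, and J. Li (2018). OLS and 2SLS in randomized and conditionally randomized experiments. *Jahrbücher für Nationalökonomie und Statistik* 238.

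Armstrong, T. B., and M. Kolesár (2018). Optimal inference in a class of regression models. *Econometrica* 86.

Balke, A., and J. Pearl (1997). Bounds on treatment effects from studies with imperfect compliance. *Journal of the American Statistical Association* 92.

Bickel, P. J. (1982). On adaptive estimation. *Annals of Statistics* 10.

Bugni, F. A., I. A. Canay, and A. M. Shaikh (2018). Inference under covariate-adaptive randomization. *Journal of the American Statistical Association* 113.

Bugni, F. A., and M. Gao (2023). Inference under covariate-adaptive randomization with imperfect compliance. *Journal of Econometrics* 237.

Cheng, J., D. S. Small, Z. Tan, and T. R. Ten Have (2009). Efficient nonparametric estimation of causal effects in randomized trials with noncompliance. *Biometrika* 96.

Coussens, S., and J. Spiess (2021). Improving inference from simple instruments through compliance estimation. arXiv:2108.03726.

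Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics* 22.

Frölich, M. (2007). Nonparametric IV estimation of local average treatment effects with covariates. *Journal of Econometrics* 139.

Gu, Y., L. Liu, and W. Ma (2025). Assumption-lean covariate adjustment under covariate adaptive randomization when $p=o(n)$. arXiv:2512.20046.

Hazard, Y., and S. Löwe (2023). Improving LATE estimation in experiments with imperfect compliance. Working paper.

Huber, P. J. (1968). Robust confidence limits. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 10.

Huntington-Klein, N. (2020). Instruments with heterogeneous effects: Bias, monotonicity, and localness. *Journal of Causal Inference* 8.

Imbens, G. W., and D. B. Rubin (1997). Estimating outcome distributions for compliers in instrumental variables models. *Review of Economic Studies* 64.

Jiang, L., L. Li, K. Miao, and Y. Zhang (2023). Adjustments with many regressors under covariate-adaptive randomizations. arXiv:2304.08184.

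Jiang, L., O. B. Linton, H. Tang, and Y. Zhang (2026). Improving estimation efficiency via regression-adjustment in covariate-adaptive randomizations with imperfect compliance. *Review of Economics and Statistics* 108, 774–791. arXiv:2201.13004.

Kakehi, H. (2026). Regression adjustment for ratios of treatment effects in randomized experiments. arXiv:2610.35666.

Kitagawa, T. (2015). A test for instrument validity. *Econometrica* 83.

Pashley, N. E., L. Keele, and L. W. Miratrix (2023). Improving instrumental variable estimators with post-stratification. arXiv:2303.10016.

Rafi, A. (2023). Efficient semiparametric estimation of average treatment effects under covariate adaptive randomization. arXiv:2305.08340.

Rieder, H. (1980). Estimates derived from robust tests. *Annals of Statistics* 8.
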